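\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\T{{\rm T}}
\DeclareMathOperator{\basis}{basis}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A deflated arc-search BFGS algorithm: superlinear convergence with $O(n)$ gradients per iteration for smooth nonconvex {\L}ojasiewicz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safeguarded BFGS methods apply to nonconvex problems, but their superlinear rates are proved at minimizers with a positive definite Hessian. Tensor methods remove this restriction by using high-order derivatives. We show that gradients suffice, and that degeneracy asymptotically costs only a factor independent of the dimension. Fix an integer $q\ge2$. Let $f\in C^{2q^2+q+1}(\R^n)$, $n\ge2$, have a compact initial level set and satisfy the {\L}ojasiewicz gradient inequality with exponent $1-1/q$. The function need not be convex or analytic, and its stationary points need not be isolated. We add a deflation step to an arc-search BFGS method and prove that the iterates converge to a stationary point at least R-quadratically, with $O_q(n)$ gradient evaluations in all but finitely many iterations. A gradient of norm at most $\epsilon$ is reached within $C_q(n/\log n)\log\log(1/\epsilon)+O_f(1)$ evaluations. For fixed $q$, the factor $n/\log n$ is optimal among deterministic methods using values and gradients, even on strongly convex functions. If Hessians are available, $C_q\log\log(1/\epsilon)+O_f(1)$ evaluations suffice. The results assume exact arithmetic, and the constant $C_q$ is large.
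\end{abstract}

{\bf keywords:} arc-search BFGS, singular Hessian, {\L}ojasiewicz inequality, deflation, order of convergence.

\section{Introduction}

The BFGS method is attractive because it converges superlinearly while using only gradients. It can fail on nonconvex functions \cite{dai}, and this has led to safeguarded variants such as those of \cite{lf,yang24}. Recently, Yang \cite{yang26} combined the robust update of \cite{yang24} with a search along elliptic arcs. The aim was a method that converges globally and superlinearly on convex and nonconvex problems alike.

The superlinear rate in \cite{yang26} rests on summability conditions on the iterates and on a positive definite Hessian at the limit. It is remarked there that the conditions on the objective hold for every sufficiently smooth function with isolated minimizers. The function $x^4$ shows otherwise, and the difference matters. Newton's method is typically only linearly convergent at singular solutions \cite{griewank}. On $x^4$ the safeguarded direction has length $O(|x|^3)$, so bounded step sizes give sublinear convergence. It is therefore natural to ask whether a gradient-based method can be superlinear at such points, and at what price.

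Three lines of work bear on this question. First, regularized Newton methods converge superlinearly under error bounds that allow nonisolated solutions but little flatness away from the solution set \cite{rb,lw}. Under fourth-order growth, an adaptive gradient method converges nearly linearly \cite{ddj}. Second, tensor methods converge superlinearly under uniform convexity or gradient domination of order $q$ if they use derivatives of order greater than $q-1$; see \cite{dn,wlhc}, \cite[Section 5.3]{cgt}, and \cite{gu} for a nonsmooth counterpart. Forming a $q$th derivative by differences takes of the order of $n^{q-1}$ gradients, and a polynomial model must then be minimized. Third, deflation restores quadratic convergence at isolated multiple roots of polynomial systems \cite{lecerf,lvz,hms}. The general bounds in these works grow with the multiplicity, which is $3^n$ already for the gradient of $\sum_ix_i^4$. Cheaper methods exist for special singularities, such as those of corank one \cite{kkz} or those resolved by a single deflation \cite{llz}.

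We treat every {\L}ojasiewicz exponent, without convexity or isolation, at a cost linear in $n$. Suppose that $f\in C^{2q^2+q+1}$ has a compact level set and {\L}ojasiewicz exponent $1-1/q$. Theorem~\ref{main} gives a deterministic method that reaches $\|\nabla f\|\le\epsilon$ within
\begin{equation}\label{rate}
C_q\,\frac{n}{\log n}\,\log\log\frac1\epsilon+C_f
\end{equation}
evaluations of $f$ and $\nabla f$. Here $C_q$ depends only on $q$. The term $C_f$ depends on the problem, including its dimension, but not on $\epsilon$. Up to $C_q$, this is the efficiency that the methods of Shamanskii \cite{sham} and Brent \cite{brent} attain at \emph{nonsingular} solutions. Theorem~\ref{lower} shows that no deterministic method improves its dependence on $n$. With Hessians, the leading term does not depend on $n$ at all (Theorem~\ref{hess}). We know of no earlier method with either guarantee on this class of functions.

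The main tool is a chain of manifolds through the limit point. Each is cut out of the previous one by differentiating the gradient repeatedly along \emph{one} generic direction. A classical fact about forms with singular Hessian \cite{gn,hn} implies that every cut raises the order to which $f-f(\bar x)$ vanishes at the limit $\bar x$. The number of cuts is therefore bounded in terms of $q$, whatever the dimension and the multiplicity. Cutting by derivatives is the idea behind deflation and behind hypersurfaces of maximal contact \cite{kollar}, and our first manifold is a ravine of the kind used in \cite{ddj}. The arc-search BFGS steps provide global convergence. The fast rate comes from the deflation step.

Superscripts on vectors count iterations. For $S\subset\{1,\dots,n\}$, we write $x_S\in\R^S$ for the subvector indexed by $S$ and $A_{SS}$ for the principal submatrix. The $r$th derivative of a map $g$ in the directions $w_1,\dots,w_r$ is $D^rg(u)[w_1,\dots,w_r]$. Norms are Euclidean. An \emph{evaluation} returns $f$ and $\nabla f$ at one point, and $N(\epsilon)$ is the number of evaluations made until one returns $\|\nabla f\|\le\epsilon$.

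Section~\ref{method} describes the method and Section~\ref{analysis} proves its convergence. Section~\ref{impl} covers unknown exponents, Hessians and precision. Section~\ref{opt} contains the lower bound, and Section~\ref{concl} concludes.

\section{The deflated arc-search BFGS Method}\label{method}

We consider the problem $\min_{x\in\R^n}f(x)$, $n\ge2$, with a starting point $x^{\rm in}$. Fix an integer $q\ge2$ and put
\[
p=2q,\qquad K=\tfrac12p(p+1)+1=2q^2+q+1 .
\]

{\bf Assumptions:}
\begin{itemize}
\item[1.] $f\in C^K(\R^n)$.
\item[2.] The level set ${\cal L}=\{x:f(x)\le f(x^{\rm in})\}$ is compact.
\item[3.] For each stationary point $\bar x\in{\cal L}$ there is $\mu>0$ such that, for all $x$ near $\bar x$,
\begin{equation}\label{loj}
|f(x)-f(\bar x)|^{1-1/q}\le\mu\|\nabla f(x)\| .
\end{equation}
\end{itemize}

\begin{remark}\label{analytic}
None of the assumptions concerns the iterates. Inequality (\ref{loj}) holds with $q=2$ at a nondegenerate stationary point, and it becomes weaker as $q$ grows. By {\L}ojasiewicz's theorem \cite{loj}, a real analytic function satisfies it near each stationary point for some $q$. Under Assumption 2, a finite covering then gives one $q$ for all stationary points in ${\cal L}$.
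\end{remark}

\subsection{The descent phase}

We use the arc and the update of \cite{yang26} with a different acceptance test. Fix $\sigma\in(0,1/2]$, bounds $0<m<1<M$, and a finite list of trial angles in $(0,\pi/2]$. Initially $E=I$ and $\dot d=0$.

\begin{algorithm}[${\rm Descent}(x,\tau)$]\label{descent}
While $g=\nabla f(x)$ satisfies $\|g\|>\tau$, do the following. Then return $x$.
\begin{enumerate}
\item Put $d=-E^{-1}g$. Take $x^+=x+\sin(\alpha)d-(1-\cos(\alpha))\dot d$ for the first trial angle $\alpha$ such that
\[
f(x)-f(x^+)\ge\sigma\|g\|\max\{\|x^+-x\|,\sigma\|g\|\}.
\]
\item If no angle passes, take $x^+=x-tg$ with the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $f(x)-f(x^+)\ge\sigma t\|g\|^2$.
\item Put $s=x^+-x$ and $z=\gamma s+(1-\gamma)(\nabla f(x^+)-g)$, with the least $\gamma\in[0,1]$ such that $z^\T s\ge ms^\T s$ and $z^\T z\le Mz^\T s$. Set
\[
E\leftarrow E-\frac{Ess^\T E}{s^\T Es}+\frac{zz^\T}{z^\T s}.
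\]
\item Set $\dot d\leftarrow0$ if $\gamma=0$ or Step 2 was used, and $\dot d\leftarrow-\cos(\alpha)d+\sin(\alpha)\dot d$ otherwise. Set $x\leftarrow x^+$.
\end{enumerate}
\end{algorithm}

\subsection{A chain of manifolds}

We first describe the exact objects that the deflation step approximates. Let $\nu=np^2$. Let ${\cal V}$ be the finite set of tuples $V=(v_3,\dots,v_p)$ of vectors in $\R^n$ with entries in $\{1/\nu,2/\nu,\dots,1\}$. When $v_j$ is used as a direction in $\R^S$, we mean its subvector.

Given a matrix $A$ and $\tau\ge0$, scan the columns of $A$ in order. Keep a column if its distance from the span of those already kept exceeds $\tau$. The set of kept indices is denoted by $\basis(A,\tau)$.

Fix a stationary point $\bar x$ and $V\in{\cal V}$. Put $S_2=\{1,\dots,n\}$ and $f_2=f$. Suppose that $2\le j\le p$, that $f_j$ is defined near $\bar u_j=\bar x_{S_j}$ in $\R^{S_j}$, and that
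\begin{equation}\label{taylor}
f_j(\bar u_j+s)=f(\bar x)+P_j(s)+O(\|s\|^{j+1}),
\end{equation}
where $P_j$ is a homogeneous polynomial of degree $j$, possibly zero. Define
\begin{equation}\label{hj}
h_j(u)=D^{j-2}\nabla f_j(u)[v_j,\dots,v_j],\qquad A_j=Dh_j(\bar u_j)=(j-2)!\,\nabla^2P_j(v_j).
\end{equation}
For $j=2$ this means $h_2=\nabla f$ and $A_2=\nabla^2f(\bar x)$. Since $h_j$ is a gradient, $Dh_j$ is symmetric. Put
\[
I_j=\basis(A_j,0),\qquad S_{j+1}=S_j\setminus I_j .
\]
For $w$ near $\bar u_{j+1}$, let $u=\pi_j(w)$ be the solution near $\bar u_j$ of
\begin{equation}\label{pij}
h_j(u)_{I_j}=0,\qquad u_{S_{j+1}}=w,
\end{equation}
and put $f_{j+1}=f_j\circ\pi_j$. Empty index sets are allowed, and $\R^\emptyset$ is a point. At the end, put $S=S_{p+1}$ and $\Pi=\pi_2\circ\dots\circ\pi_p$.

\begin{definition}
The tuple $V$ is \emph{good} for $\bar x$ if, successively for $j=3,\dots,p$,
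\begin{equation}\label{good}
\rank\nabla^2P_j(v_j)=\max_v\,\rank\nabla^2P_j(v).
\end{equation}
\end{definition}

Lemma~\ref{chain} shows that the construction can be continued as long as (\ref{good}) holds.

\begin{remark}
Let $f=(x_2-x_1^2)^4+x_1^{10}$, $\bar x=0$ and $q=10$. This function is nonconvex and its Hessian vanishes at $\bar x$. Nothing is eliminated at stages 2 and 3. At stage 4, equation (\ref{pij}) defines the curved valley $x_2=x_1^2$, so $f_5=x_1^{10}$. At stage 10 it gives $x_1=0$.
\end{remark}

\subsection{The deflation step}

The step receives a center $x$, a scale $\delta\in(0,1)$, a tuple $V$ and an integer $a\ge1$. It builds routines $G_j(u,b)$ and $U_j(w,b)$ that approximate $\nabla f_j(u)$ and $\pi_j(w)$ to accuracy $O(\delta^b)$, for integers $b\ge1$. The first routine is $G_2(u,b)=\nabla f(u)$.

Suppose that $G_j$ is available. For $0\le r\le j-1$ and $t=\delta^b$, put
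\begin{equation}\label{diff}
\Delta_j(u;w_1,\dots,w_r;b)=t^{-r}\sum_{\omega\in\{0,1\}^r}(-1)^{r-\sum_i\omega_i}\,G_j\Big(u+t\sum_i\omega_iw_i,\ jb\Big).
\end{equation}
With $v_j$ repeated $j-2$ times, define
\[
\tilde h_j(u,b)=\Delta_j(u;v_j,\dots,v_j;b),\qquad
\tilde h_j'(u,\lambda,b)=\Delta_j(u;v_j,\dots,v_j,\lambda;b).
\]

\begin{algorithm}[${\rm Deflate}(x,\delta,V,a)$]\label{deflate}
Put $S_2=\{1,\dots,n\}$. For $j=2,\dots,p$, carry out Steps 1--4.
\begin{enumerate}
\item Form the matrix $B_j$ with columns $\tilde h_j'(x_{S_j},e_i,1)$, $i\in S_j$, where the $e_i$ are the coordinate vectors. Put $I_j=\basis(B_j,\sqrt\delta)$ and $S_{j+1}=S_j\setminus I_j$.
\item If $(B_j)_{I_jI_j}$ is singular, stop and return $x$. Otherwise let $W_j$ be its inverse, extended by zeros to an $S_j\times S_j$ matrix.
\item Define the routine $U_j(w,b)$. It starts from $u^0$ with $u^0_{I_j}=x_{I_j}$ and $u^0_{S_{j+1}}=w$, iterates
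\begin{equation}\label{chord}
u^{l+1}=u^l-W_j\tilde h_j(u^l,b),
\end{equation}
and returns $u^b$.
\item Define the routine $G_{j+1}(w,b)$. It computes $u=U_j(w,b)$ and $g=G_j(u,b)$, starts from $\lambda^0=0$, iterates
\begin{equation}\label{adjoint}
\rho^l=g-\tilde h_j'(u,\lambda^l,b),\qquad\lambda^{l+1}=\lambda^l+W_j\rho^l,
\end{equation}
and returns $\rho^b_{S_{j+1}}$.
\end{enumerate}
Finally put $w=x_{S_{p+1}}$, set $w\leftarrow U_j(w,a)$ for $j=p,p-1,\dots,2$, and return $w$.
\end{algorithm}

The matrices $W_j$ are computed once and reused, as in \cite{sham,brent}. No derivative tensor is formed and no polynomial is minimized.

For the full method, fix a list of tuples in which every element of ${\cal V}$ occurs infinitely often. A cyclic list will do, and so, almost surely, will independent uniform samples.

\begin{algorithm}[deflated arc-search BFGS]\label{full}
Choose an integer $\kappa\ge2$. Put $a=(p+1)\kappa$ and $\delta_k=2^{-\kappa^k}$. Let $V$ be the first tuple in the list, and let $x^0={\rm Descent}(x^{\rm in},\delta_0^q)$. For $k=0,1,2,\dots$:
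\begin{enumerate}
\item Compute $\hat x^k={\rm Deflate}(x^k,\delta_k,V,a)$.
\item If $\|\hat x^k-x^k\|\le\delta_k$ and $f(\hat x^k)\le f(x^k)$, put $y^k=\hat x^k$. Otherwise put $y^k=x^k$.
\item Compute $x^{k+1}={\rm Descent}(y^k,\delta_{k+1}^q)$.
\item If Step 3 took at least one descent step, call the iteration \emph{slow} and replace $V$ by the next tuple in the list.
\end{enumerate}
\end{algorithm}

\begin{remark}
Step 3 forces the gradients to decrease rapidly in $k$, but a slow iteration can be very expensive. What has to be proved is that only finitely many iterations are slow.
\end{remark}

\section{Convergence Analysis}\label{analysis}

Assumption 1 is in force throughout this section. The first lemma is classical \cite{gn,hn}, and we include its short proof.

\begin{lemma}\label{gn}
Let $P$ be a homogeneous polynomial of degree $j\ge2$, and let $\nabla^2P$ attain its largest rank at $v$. Then $P$ vanishes on $\ker\nabla^2P(v)$.
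\end{lemma}
\begin{proof}
Write ${\cal K}=\ker\nabla^2P(v)$. The rank of $\nabla^2P$ is constant near $v$. By the constant rank theorem, $v$ has a neighborhood $\Omega$ with two properties. The image $Y=\nabla P(\Omega)$ is a submanifold whose tangent space at $\nabla P(u)$ is the range of $\nabla^2P(u)$. The fiber $X=\{u\in\Omega:\nabla P(u)=\nabla P(v)\}$ is a connected submanifold whose tangent space at $u$ is $\ker\nabla^2P(u)$.

The range of $\nabla^2P(u)$ is thus the same for all $u\in X$. By symmetry, so is the kernel. Hence $X$ has tangent space ${\cal K}$ everywhere and is an open subset of $v+{\cal K}$. For $w\in{\cal K}$, the polynomial $t\mapsto\nabla P(v+tw)$ is therefore constant. Its coefficient of $t^{j-1}$ is $\nabla P(w)$, so $jP(w)=w^\T\nabla P(w)=0$.
\end{proof}

\begin{lemma}\label{chain}
Let $\bar x$ be stationary. At least half of the tuples in ${\cal V}$ are good for $\bar x$. For a good tuple and $2\le j\le p$, the matrix $(A_j)_{I_jI_j}$ is nonsingular, $f_j\in C^{j+2}$ and $\pi_j\in C^2$. Moreover $\Pi(\bar x_S)=\bar x$, $\Pi(w)_S=w$, and
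\begin{equation}\label{flat}
f(\Pi(w))-f(\bar x)=O(\|w-\bar x_S\|^{p+1}).
\end{equation}
\end{lemma}
\begin{proof}
Put $K_j=K-(j-1)(j-2)/2$. Then $K_{p+1}=p+1$, and $K_j\ge2p\ge j+2$ for $j\le p$. We show by induction that, if (\ref{good}) holds at the stages before $j$, then
\begin{equation}\label{ind}
f_j\in C^{K_j},\qquad f_j(\bar u_j+s)-f(\bar x)=O(\|s\|^j).
\end{equation}
This holds for $j=2$ because $\bar x$ is stationary.

Assume (\ref{ind}) for some $j\le p$. The derivatives of $f_j$ of orders $1,\dots,j-1$ vanish at $\bar u_j$. This gives (\ref{taylor}) and $h_j(\bar u_j)=0$. Every column of $A_j$ is a combination of the columns in $I_j$. Hence $(A_j)_{I_jI_j}$ has the same rank as the block of rows $I_j$, and by symmetry this rank is $|I_j|=\rank A_j$. So $(A_j)_{I_jI_j}$ is nonsingular, and the rows $I_j$ have the same kernel as $A_j$.

The map $h_j$ is of class $C^{K_j-j+1}=C^{K_{j+1}}$. By the implicit function theorem, $\pi_j$ and $f_{j+1}$ exist and are of the same class, and
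\[
\pi_j(\bar u_{j+1}+s)=\bar u_j+Zs+O(\|s\|^2),\qquad A_jZ=0 .
\]
Suppose that (\ref{good}) holds at stage $j$, which is automatic for $j=2$. Lemma~\ref{gn} gives $P_j(Zs)=0$ for all $s$. Substituting in (\ref{taylor}),
\[
f_{j+1}(\bar u_{j+1}+s)-f(\bar x)=P_j(Zs)+O(\|s\|^{j+1})=O(\|s\|^{j+1}).
\]
This completes the induction, and the case $j=p+1$ of (\ref{ind}) is (\ref{flat}). The two identities for $\Pi$ follow from (\ref{pij}).

Now draw $V$ uniformly, and condition on $v_3,\dots,v_{j-1}$ satisfying (\ref{good}). These vectors determine $P_j$. Unless $P_j=0$, in which case (\ref{good}) is trivial, failure at stage $j$ forces a fixed nonzero minor of $\nabla^2P_j$ to vanish at $v_j$. This minor has degree at most $n(j-2)$. A nonzero polynomial of degree $r$ vanishes on at most a fraction $r/\nu$ of a grid with $\nu$ values per coordinate \cite{schwartz}. The total probability of failure is therefore at most $\sum_{j=3}^pn(j-2)/\nu\le1/2$.
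\end{proof}

The next formulas give the derivatives of $f_{j+1}$ in terms of those of $f_j$. The first does not involve the Jacobian of $\pi_j$, which is what keeps the cost linear in $n$.

\begin{lemma}\label{deriv}
Let $V$ be good for $\bar x$, let $w$ be near $\bar u_{j+1}$, and put $u=\pi_j(w)$ and $Z=D\pi_j(w)$. Let $\lambda$ be the vector supported on $I_j$ with $(\nabla f_j(u)-Dh_j(u)\lambda)_{I_j}=0$. Then
\begin{align}
\nabla f_{j+1}(w)&=(\nabla f_j(u)-Dh_j(u)\lambda)_{S_{j+1}},\label{grad}\\
\nabla^2f_{j+1}(w)&=Z^\T\big(\nabla^2f_j(u)-D^{j-1}\nabla^2f_j(u)[v_j,\dots,v_j,\lambda]\big)Z.\label{hessf}
\end{align}
\end{lemma}
\begin{proof}
Keep $\lambda$ fixed and put $\Lambda=f_j-\lambda^\T h_j$. By (\ref{pij}), $f_{j+1}=\Lambda\circ\pi_j$. The components $I_j$ of $\nabla\Lambda(u)=\nabla f_j(u)-Dh_j(u)\lambda$ vanish, and the components $S_{j+1}$ of $\pi_j$ form the identity map. The chain rule therefore gives $\nabla f_{j+1}(w)=\nabla\Lambda(u)_{S_{j+1}}$ and $\nabla^2f_{j+1}(w)=Z^\T\nabla^2\Lambda(u)Z$.
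\end{proof}

\begin{lemma}\label{accuracy}
Let $V$ be good for the stationary point $\bar x$, and let $a\ge1$. There is $C$ such that, for all small $\delta>0$ and all $x$ with $\|x-\bar x\|\le2\delta$, the point $\hat x={\rm Deflate}(x,\delta,V,a)$ satisfies
\[
\hat x_S=x_S,\qquad\|\hat x-\Pi(x_S)\|\le C\delta^a .
\]
\end{lemma}
\begin{proof}
We prove the following statement by induction on $j$. For small $\delta$, the algorithm computes the set $S_j$ of the exact chain, and for every $b$,
\begin{equation}\label{Gj}
u=\bar u_j+O(\delta)\quad\Longrightarrow\quad G_j(u,b)=\nabla f_j(u)+O(\delta^b).
\end{equation}
The constant in the conclusion and the required smallness of $\delta$ may depend on $f$, $\bar x$, $V$, $b$ and the constant in the hypothesis. The case $j=2$ is trivial. Assume the statement for $j$, and write $I=I_j$ for the exact index set.

\emph{Differences.} Let $u=\bar u_j+O(\delta)$ and $w_i=O(1)$. All points in (\ref{diff}) are then $\bar u_j+O(\delta)$. Replacing $G_j$ by $\nabla f_j$ changes (\ref{diff}) by $O(t^{j-r})=O(t)$ and turns it into
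\[
\int_{[0,1]^r}D^r\nabla f_j\Big(u+t\sum_i\theta_iw_i\Big)[w_1,\dots,w_r]\,d\theta .
\]
Since $f_j\in C^{j+2}$, it follows that for bounded $\lambda$,
\begin{equation}\label{herr}
\tilde h_j(u,b)=h_j(u)+O(\delta^b),\qquad\tilde h_j'(u,\lambda,b)=Dh_j(u)\lambda+O(\delta^b).
\end{equation}

\emph{Index set.} By (\ref{herr}), $B_j=A_j+O(\delta)$. Suppose that the scans of $A_j$ and $B_j$ agree before some column. The kept columns of $A_j$ are independent, so the distance of the next column from their span is Lipschitz in the matrix near $A_j$. If this distance is zero for $A_j$, it is $O(\delta)<\sqrt\delta$ for $B_j$. If it is positive for $A_j$, it exceeds $\sqrt\delta$ for $B_j$. Hence $\basis(B_j,\sqrt\delta)=I$, Step 2 does not stop, and
\begin{equation}\label{Wj}
(W_j)_{II}=((A_j)_{II})^{-1}+O(\delta).
\end{equation}

\emph{The routine $U_j$.} Let $w=\bar u_{j+1}+O(\delta)$ and $u^*=\pi_j(w)$. Both $u^0$ and $u^*$ are $\bar u_j+O(\delta)$. The errors $u^l-u^*$ are supported on $I$, and $W_jh_j(u^*)=0$. Within $O(\delta)$ of $\bar u_j$ we have $Dh_j=A_j+O(\delta)$. Thus (\ref{chord}), (\ref{herr}) and (\ref{Wj}) give, inductively in $l$,
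\[
\|u^{l+1}-u^*\|\le O(\delta)\|u^l-u^*\|+O(\delta^b).
\]
Consequently,
\begin{equation}\label{Uj}
U_j(w,b)=\pi_j(w)+O(\delta^b).
\end{equation}

\emph{The routine $G_{j+1}$.} Let $\lambda^*$ be the vector of Lemma~\ref{deriv} at $u^*$; it is bounded. As long as $\lambda^l$ is bounded, (\ref{Gj}), (\ref{herr}) and (\ref{Uj}) give
\[
\rho^l=\nabla f_j(u^*)-Dh_j(u^*)\lambda^l+O(\delta^b).
\]
The vectors $\lambda^l$ are supported on $I$. So (\ref{adjoint}) and (\ref{Wj}) give
\[
\|\lambda^{l+1}-\lambda^*\|\le O(\delta)\|\lambda^l-\lambda^*\|+O(\delta^b).
\]
Hence the $\lambda^l$ stay bounded and $\lambda^b=\lambda^*+O(\delta^b)$. Now (\ref{grad}) yields (\ref{Gj}) for $j+1$.

Finally, apply (\ref{Uj}) with $b=a$ for $j=p,\dots,2$. The maps $\pi_j$ are locally Lipschitz, so $\hat x=\Pi(x_S)+O(\delta^a)$. None of these calls changes the coordinates in $S$.
\end{proof}

\begin{lemma}\label{cost}
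For any input, Algorithm~\ref{deflate} uses $O_q(n+a^{p-1})$ evaluations and $O_q(n^3+n^2a^{p-1})$ arithmetic operations.
\end{lemma}
\begin{proof}
Let $T_j(b)$ be the number of evaluations in one call of $G_j(\cdot,b)$. It is nondecreasing in $b$, and $T_2=1$. Counting the calls in Steps 3 and 4,
\[
T_{j+1}(b)\le\big(b2^{j-2}+1+(b+1)2^{j-1}\big)T_j(jb)\le2^{j+1}b\,T_j(jb).
\]
Thus $T_j(b)\le c_jb^{j-2}$, where $c_2=1$ and $c_{j+1}=2^{j+1}j^{j-2}c_j$. Forming $B_j$ takes at most $n2^{j-1}T_j(j)\le nc_{j+1}$ evaluations. The final call of $U_j$ takes at most $c_{j+1}a^{j-1}$. Summing over $j\le p$ gives the first bound. Each pass through (\ref{chord}) or (\ref{adjoint}) needs one matrix-vector product. Each column scan and each inversion needs $O(n^3)$ operations. This gives the second bound.
\end{proof}

We turn to global convergence. The following lemma is the length argument of \cite{ama}, with the accepted deflation steps treated as summable perturbations.

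\begin{lemma}\label{global}
Let Assumptions 1--3 hold. There is $c>0$ such that every descent step $x\to x^+$ in Algorithm~\ref{full} satisfies
\begin{equation}\label{dec}
f(x)-f(x^+)\ge\max\{\sigma\|\nabla f(x)\|\,\|x^+-x\|,\ c\|\nabla f(x)\|^2\}.
\end{equation}
Every descent phase terminates, and $x^k$ converges to a stationary point $\bar x$. The gap $e=f-f(\bar x)$ is nonnegative at all accepted points. There is $C$ such that, for large $k$,
\begin{equation}\label{length}
\|y^k-\bar x\|\le C\,e(y^k)^{1/q}+2\delta_{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
The value of $f$ never increases, so all accepted points lie in ${\cal L}$. Arc steps satisfy (\ref{dec}) with $c=\sigma^2$. All trial points of the gradient steps lie in a fixed ball containing ${\cal L}$, on which $\nabla f$ has a Lipschitz constant $L$. Their test holds when $t\le1/L$, so the accepted $t$ is at least $\min\{1,1/(2L)\}$. This proves (\ref{dec}). Since $f$ is bounded below on ${\cal L}$, each descent phase terminates, and $\|\nabla f(x^k)\|\le\delta_k^q$.

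Let $\bar x$ be a cluster point of $(x^k)$. It is stationary, and the values at accepted points decrease to $f(\bar x)$. Let (\ref{loj}) hold on the ball of radius $R$ about $\bar x$. For a descent step that starts in this ball, concavity of $t^{1/q}$, (\ref{dec}) and (\ref{loj}) give
\[
e(x)^{1/q}-e(x^+)^{1/q}\ge\frac{e(x)-e(x^+)}{q\,e(x)^{1-1/q}}\ge\frac{\sigma}{q\mu}\|x^+-x\| .
\]
The deflation steps accepted from iteration $k$ onward do not increase $e$, and their total length is at most $\sum_{i\ge k}\delta_i\le2\delta_k$.

Put $C=q\mu/\sigma$, and choose $k$ with $\|x^k-\bar x\|+Ce(x^k)^{1/q}+2\delta_k<R$. Summing the two estimates shows, by induction, that all later accepted points stay in the ball and that their path has finite length. They therefore converge to $\bar x$. The same summation, started at $y^k$, gives (\ref{length}).
\end{proof}

We can now prove the main result. If $\bar x$ is not isolated, the set $S$ may be nonempty, and the deflation step does not correct the coordinates in $S$. The proof shows that these coordinates are already accurate, because otherwise the remaining path would be too short to reach $\bar x$.

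\begin{theorem}\label{main}
Let Assumptions 1--3 hold. Then Algorithm~\ref{full} has the following properties.
\begin{itemize}
\item[(a)] The iterates converge to a stationary point $\bar x$, and $\|x^k-\bar x\|\le2\cdot2^{-\kappa^k}$ for all large $k$.
\item[(b)] Only finitely many iterations are slow. Every other iteration uses $O_q(n+\kappa^{2q-1})$ evaluations.
\item[(c)] If $\kappa=\lceil n^{1/(2q)}\rceil$, every iteration that is not slow uses $O_q(n)$ evaluations and $O_q(n^3)$ operations, and for $0<\epsilon\le1/3$,
\[
N(\epsilon)\le C_q\frac n{\log n}\log\log\frac1\epsilon+C_f .
\]
Here $C_q$ depends only on $q$, and $C_f$ does not depend on $\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\bar x$ be the limit from Lemma~\ref{global}, and put $e_k=e(y^k)$. By (\ref{loj}) and $\|\nabla f(x^k)\|\le\delta_k^q$,
\[
e_k^{1/q}\le e(x^k)^{1/q}=O\big(\delta_k^{q/(q-1)}\big)=o(\delta_k).
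\]
Also $\delta_{k+1}=o(\delta_k)$. So (\ref{length}) and $\|y^k-x^k\|\le\delta_k$ give
\begin{equation}\label{near}
\|y^k-\bar x\|=o(\delta_k),\qquad\|x^k-\bar x\|\le2\delta_k\quad\text{for large }k.
\end{equation}
This proves (a).

We claim that there is $k_0$ such that no iteration $k\ge k_0$ whose tuple is good for $\bar x$ is slow. Since ${\cal V}$ is finite, the constants in Lemmas~\ref{chain} and~\ref{accuracy} can be taken uniform over the good tuples. Consider a large $k$ with a good tuple. By (\ref{near}), Lemma~\ref{accuracy} applies. Put $w=x^k_S$. Since $\delta_k^a=\delta_{k+1}^{p+1}$,
\begin{equation}\label{cand}
\hat x^k=\Pi(w)+O(\delta_{k+1}^{p+1}).
\end{equation}
Whether or not $\hat x^k$ is accepted, we have $y^k_S=w$. Hence
\begin{equation}\label{free}
\|w-\bar x_S\|\le\|y^k-\bar x\| .
\end{equation}

From (\ref{near})--(\ref{free}) we get $\|\hat x^k-\bar x\|=o(\delta_k)$. If the length test in Step 2 failed, then $x^k=y^k$, and (\ref{near}) would give $\|\hat x^k-x^k\|=o(\delta_k)$, a contradiction. So the length test holds, and $f(y^k)=\min\{f(x^k),f(\hat x^k)\}$.

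Use (\ref{cand}) and (\ref{flat}), and then (\ref{free}) and (\ref{length}):
\[
e_k\le f(\hat x^k)-f(\bar x)=O\big(\|w-\bar x_S\|^{p+1}+\delta_{k+1}^{p+1}\big)=O\big(e_k^{(p+1)/q}+\delta_{k+1}^{p+1}\big).
\]
Because $e_k\to0$ and $(p+1)/q>1$, the first term on the right can be absorbed on the left. Therefore
\begin{equation}\label{gap}
e_k=O(\delta_{k+1}^{2q+1}).
\end{equation}
If the iteration were slow, we would have $\|\nabla f(y^k)\|>\delta_{k+1}^q$. By (\ref{dec}), the first descent step would lower $f$ by at least $c\,\delta_{k+1}^{2q}$. For large $k$, (\ref{gap}) shows that this would take $f$ below $f(\bar x)$, which is impossible. The claim follows.

If infinitely many iterations were slow, the algorithm would run through the whole list. By Lemma~\ref{chain}, it would then use a good tuple at some $k\ge k_0$. By the claim it would keep that tuple forever, a contradiction. An iteration that is not slow consists of one deflation step and at most one further evaluation. Lemma~\ref{cost} now gives (b).

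For (c), we have $2\le\kappa\le2n^{1/p}$. Hence $a^{p-1}=O_q(n)$, which gives the cost per iteration. Also $\|\nabla f(x^k)\|\le\epsilon$ as soon as $k\ge\log(\log_2(1/\epsilon))/\log\kappa$, and $\log\kappa\ge(\log n)/p$. The initial descent phase and the slow iterations have a finite total cost, which is included in $C_f$.
\end{proof}

At an isolated minimizer of finite order, the deflation step alone is a local method with a Q-order of convergence.

\begin{corollary}\label{isolated}
Let Assumption 1 hold. Let $\bar x$ be a local minimizer near which $\|\nabla f(x)\|\ge c\|x-\bar x\|^{q-1}$ for some $c>0$. Let $V$ be good for $\bar x$, and let $\kappa\ge2$ be an integer. Then, for $x\ne\bar x$ near $\bar x$,
\[
\big\|{\rm Deflate}(x,\|\nabla f(x)\|^{1/q},V,q\kappa)-\bar x\big\|=O(\|x-\bar x\|^\kappa).
\]
In particular, $\kappa=2$ gives local Q-quadratic convergence with $O_q(n)$ evaluations per step.
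\end{corollary}
\begin{proof}
Let $L$ be a local Lipschitz constant of $\nabla f$. Near $\bar x$,
\[
f(x)-f(\bar x)\ge f(x)-f\big(x-\nabla f(x)/L\big)\ge\frac{\|\nabla f(x)\|^2}{2L}\ge\frac{c^2}{2L}\|x-\bar x\|^{2q-2}.
\]
Since $\|\Pi(w)-\bar x\|\ge\|w-\bar x_S\|$, this contradicts (\ref{flat}) unless $S$ is empty. So $\Pi$ is the constant $\bar x$. With $\delta=\|\nabla f(x)\|^{1/q}$ we have $\|x-\bar x\|=o(\delta)$. Lemma~\ref{accuracy} bounds the new error by $C\|\nabla f(x)\|^\kappa=O(\|x-\bar x\|^\kappa)$.
\end{proof}

\section{Implementation details}\label{impl}

\subsection{Selection of $q$}

The algorithm needs an upper bound on $q$, but neither $\mu$ nor any rank. The bound on $q$ can also be dispensed with.

\begin{corollary}
There is a single deterministic method with the following property. If $f$ satisfies Assumptions 1--3 for some $q$, then $N(\epsilon)$ obeys (\ref{rate}), with $C_q$ depending only on that $q$. This applies to every real analytic $f$ satisfying Assumption 2.
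\end{corollary}
\begin{proof}
For each $q\ge2$, run a copy of Algorithm~\ref{full} with a cyclic list and with $\kappa$ as in Theorem~\ref{main}(c). Give evaluation number $i$ to copy $q$ when $i\equiv2^{q-2}\pmod{2^{q-1}}$. Copy $q$ is slowed by a factor of at most $2^{q-1}$. The last statement follows from Remark~\ref{analytic}.
\end{proof}

\subsection{Use of Hessians}

The factor $n$ arises only in forming the matrices $B_j$. It disappears when Hessians are available.

\begin{theorem}\label{hess}
Let Assumptions 1--3 hold, and suppose that an evaluation also returns $\nabla^2f$. Then Algorithm~\ref{full} with $\kappa=2$ can be implemented so that Theorem~\ref{main}(a) holds and all but finitely many iterations use $O_q(1)$ evaluations. Hence $N(\epsilon)\le C_q\log\log(1/\epsilon)+C_f$ for $0<\epsilon\le1/3$.
\end{theorem}
\begin{proof}
Alongside $G_j$ we build routines $H_j$, starting from $H_2(u,b)=\nabla^2f(u)$. To the induction in Lemma~\ref{accuracy} we add the statement that $H_j(u,b)=\nabla^2f_j(u)+O(\delta^b)$ whenever $u=\bar u_j+O(\delta)$.

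Assume this for $j$. Since $f_j\in C^{j+2}$, formula (\ref{diff}) with $H_j$ in place of $G_j$ approximates $D^r\nabla^2f_j(u)[w_1,\dots,w_r]$ to $O(\delta^b)$ for $r\le j-1$. With $r=j-2$ and all $w_i=v_j$, it approximates the whole matrix $Dh_j(u)$. We use this, with $u=x_{S_j}$ and $b=1$, as $B_j$. Then $B_j=A_j+O(\delta)$, as before.

Define $H_{j+1}(w,b)$ by evaluating (\ref{hessf}) at $u=U_j(w,b)$, with every derivative of $f_j$ replaced by its approximation. The vector $\lambda$ solves the linear system of Lemma~\ref{deriv}. The rows $S_{j+1}$ of $Z$ form the identity, and its other rows are determined by requiring the rows $I_j$ of $Dh_j(u)Z$ to vanish. Both systems have the matrix $(Dh_j(u))_{I_jI_j}$. If its approximation is singular, the deflation step returns $x$. In the setting of Lemma~\ref{accuracy} its inverse is bounded, so all errors are $O(\delta^b)$. This closes the induction.

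The number of evaluations in each routine is bounded in terms of $j$ and $b$. Thus Lemma~\ref{accuracy} holds at a cost depending only on $q$ and $a=2(p+1)$. The proof of Theorem~\ref{main} applies unchanged.
\end{proof}

\subsection{Constants and precision}

Forming $B_2$ takes $2n$ evaluations. In the setting of Lemma~\ref{accuracy}, each later matrix has at most $\dim\ker\nabla^2f(\bar x)$ columns. The large constants of Lemma~\ref{cost} therefore multiply only this corank and $a^{p-1}$. The recursion in that lemma gives $C_q\le\exp(O(q^2\log q))$, which we have not tried to optimize.

Lemma~\ref{accuracy} needs only $G_2(u,b)=\nabla f(u)+O(\delta^b)$, and the largest $b$ requested is at most $p!\,a$. So the deflation step needs gradients to $O_q(\log(1/\delta_{k+1}))$ digits. This is proportional to the accuracy sought, but the nested differences make the step, as written, unsuitable for fixed double precision. We report no numerical experiments.

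\section{Optimality of the rate}\label{opt}

A deterministic method chooses each evaluation point as a function of the earlier values and gradients. The following bound uses the hidden-chain quadratics of Nemirovski and Yudin \cite{ny}, repeated on nested balls so that one function is hard at every accuracy. Asymptotic lower bounds of a different kind, in Hilbert space, appear in \cite{hj}.

\begin{theorem}\label{lower}
Let $n\ge2$ and $K\ge2$ be integers. For every deterministic method using values and gradients, there is $f\in C^K(\R^n)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ such that
\[
N(\epsilon)\ge\frac{\lfloor n/2\rfloor}{\log(nK)}\log\log\frac1\epsilon-O(1)\qquad\text{as }\epsilon\to0 .
\]
\end{theorem}

Such an $f$ satisfies Assumptions 2 and 3 for every $q\ge2$. Taking $K=2q^2+q+1$ shows that the leading term of (\ref{rate}) is optimal up to a factor depending only on $q$.

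\begin{proof}
Put $\ell=\lfloor n/2\rfloor$. Fix a smooth function $\chi$ that equals $1$ on the ball of radius $1/2$ about the origin and has compact support in the open unit ball. For a small $r_0\le1/4$, define
\[
\eta_i=r_i^{K+1},\qquad r_{i+1}=\eta_i^\ell/2 .
\]
We construct smooth functions $F_i$ with $\frac12I\preceq\nabla^2F_i\preceq\frac32I$, and open balls ${\cal B}_i$ with centers $c_i$ and radii $r_i$, such that:
\begin{itemize}
\item[(i)] on ${\cal B}_i$, the function $F_i$ is a quadratic with minimizer $c_i$ and Hessian $Q_i$;
\item[(ii)] the first $i\ell$ evaluation points of the method on $F_i$ lie outside ${\cal B}_i$.
\end{itemize}
Start with $F_0=\|x\|^2/2$ and $c_0=0$. Given $F_i$, use the coordinates $\xi=Q_i^{1/2}(x-c_i)$. For orthonormal vectors $u_1,\dots,u_\ell$, put
\[
\psi(\xi)=u_1^\T\xi+\sum_{t=1}^{\ell-1}(u_t^\T\xi)(u_{t+1}^\T\xi),\qquad
F_{i+1}(x)=F_i(x)-\eta_i\,\chi\Big(\frac{x-c_i}{r_i}\Big)\psi(\xi).
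\]
By (ii), the first $i\ell$ answers do not change. The derivatives of $F_{i+1}-F_i$ of orders $0,\dots,K$ are bounded by $\Gamma\eta_ir_i^{-K}=\Gamma r_i$, where $\Gamma$ depends only on $n$, $K$ and $\chi$. Since $\sum_ir_i\le2r_0$, the choice $r_0\le1/(4\Gamma)$ preserves the Hessian bounds.

Let $\xi^1,\dots,\xi^\ell$ be the next $\ell$ evaluation points. After seeing $\xi^t$, choose a unit vector $u_t$ orthogonal to $\xi^1,\dots,\xi^t$ and to $u_1,\dots,u_{t-1}$. This is possible because $2t-1<n$. The value and gradient of $\psi$ at $\xi^t$ then depend only on $u_1,\dots,u_t$. So the answer can be given before the later vectors are chosen.

Let $J=\nabla^2\psi$, so that $\|J\|\le2$. The quadratic $\|\xi\|^2/2-\eta_i\psi(\xi)$ has the minimizer
\[
\xi^*=\sum_{t\ge0}\eta_i^{t+1}J^tu_1,\qquad\|\xi^*\|\le2\eta_i .
\]
All terms have nonnegative coordinates in $u_1,\dots,u_\ell$, and $u_\ell^\T J^{\ell-1}u_1=1$. Hence $u_\ell^\T\xi^*\ge\eta_i^\ell$, whereas $u_\ell^\T\xi^t=0$ for all $t\le\ell$.

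Put $c_{i+1}=c_i+Q_i^{-1/2}\xi^*$. The new evaluation points are at distance at least $\sqrt{2/3}\,\eta_i^\ell>r_{i+1}$ from $c_{i+1}$. The ball ${\cal B}_{i+1}$ lies within distance $4\eta_i<r_i/2$ of $c_i$, where the cutoff equals $1$. This proves (i) and (ii) for $i+1$.

The differences $F_{i+1}-F_i$ are summable in $C^K$. The limit $f$ of the $F_i$ satisfies the Hessian bounds. Its minimizer is $\bar x=\lim c_i$, which lies within $r_i/2$ of $c_i$ for every $i$. The function $f-F_i$ has compact support in ${\cal B}_i$, so the first $i\ell$ evaluation points are the same for $f$ and $F_i$. They are at distance at least $r_i/2$ from $\bar x$. By strong convexity, their gradients have norm at least $r_i/4\ge r_i^2$.

Finally, $r_{i+1}\ge r_i^{\ell(K+1)+1}\ge r_i^{nK}$. Hence $N(\epsilon)>i\ell$ whenever $2(nK)^i\log(1/r_0)<\log(1/\epsilon)$. Taking the largest such $i$ proves the theorem.
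\end{proof}

\section{Conclusions}\label{concl}

For sufficiently smooth functions with a compact level set, the {\L}ojasiewicz inequality is enough for superlinear convergence from gradients alone. For each fixed exponent, doubling the number of correct digits asymptotically takes $\Theta(n/\log n)$ evaluations in the worst case for the best deterministic method, the same order as on strongly convex problems. With Hessians, a number of evaluations independent of $n$ suffices.

The limit is guaranteed to be stationary, not to be a minimizer, and we do not bound the work done before the fast phase begins. The best dependence of the constants on $q$ remains open, as does a version of the deflation step that is effective in fixed precision.

\end{document}
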